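# Manipulating Event-Triggered Nash Equilibrium Seeking in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one player can achieve by abandoning distributed event-triggered Nash equilibrium seeking while the other $N-1$ players keep to it. We study the average loop, with quadratic payoffs, unconstrained scalar actions, and rivals who have stable dynamics and are all affected by the deviator. Against continuous-time rivals, the attainable mean outcomes form a line. Against relative triggers, however small the thresholds, a periodic step signal holds the rivals near any prescribed profile. This holds locally for all thresholds and semi-globally for distinct ones. If the deviator's Stackelberg action is unique and differs from its Nash action, it also earns strictly more than the Stackelberg value. For a common threshold $\sigma$, we find its optimal payoff in a class of aggregative games that contains all duopolies and the symmetric linear Cournot oligopoly: the Stackelberg premium is multiplied by $1/(1-\sigma^2/\sigma_c^2)$ below an explicit critical threshold $\sigma_c$, and the payoff is unbounded from $\sigma_c$ on. In duopolies we solve the problem for every continuous static threshold that is positive away from zero and does not exceed the signal. Those that concede only the Stackelberg value need at least order $1/\epsilon$ events to reach accuracy $\epsilon$.

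*Key words:* Game theory; Nash equilibrium seeking; Event-triggered tuning; Deception; Stackelberg value.

## 1 Introduction

No player wants to depart alone from a Nash equilibrium [2]. An algorithm that seeks the equilibrium need not have this property. A player who knows which rule the others run may profit from running a different one, and the size of that profit is part of the performance of the rule.

Extremum seeking lets players approach an equilibrium from payoff measurements alone [3]. Event-triggered control [4] saves updates by holding a signal until it has changed by a prescribed amount. Rodrigues, Oliveira, Krstić and Başar combined the two, first for duopolies [5] and then for $N$ players with quadratic payoffs [1]. Each player holds its pseudo-gradient estimate until the relative error exceeds its own threshold. Later work on extremum seeking adds an offset to the threshold [6]. These designs choose thresholds for stability and do not consider a player who deviates.

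Deviations have been studied for other rules. The closest work is the theory of deception in Nash equilibrium seeking of Tang, Javed, Chen, Krstić and Poveda [7], continued in [8,9]. There, a player who knows a rival's probing signal, or a correlated signal, corrupts that rival's gradient estimate. For finite games, Deng, Schneider and Sivan [10] made the Stackelberg value the benchmark and showed that mean-based learners concede more than it; see [11] for gradient descent. In networked estimation, an attacker who falsifies sensor data can keep a trigger from firing [12] or force it to fire [13]. We borrow the benchmark from [10] and the idea of staying just below a threshold from [12].

To our knowledge, the following question has not been asked. *If the rivals' gradient estimates are exact and no data are falsified, what can a player obtain merely because the rivals hold their estimates between events?*

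In this paper we answer it for the average loop of [1], under the assumptions of Section 2. The deviator briefly flashes one action, which its rivals sample. It then rests at a nearby action, which some of them fail to notice. Each rival ends up responding to its own constant *phantom* action, and the $N-1$ phantoms can be assigned independently. This gives three results.

- One scalar action can hold all rivals near any profile, semi-globally when their thresholds are distinct (Theorem 1).
- If the Stackelberg action is unique and not the Nash action, every positive threshold concedes more than the Stackelberg value. The lower bound is exact for a class of aggregative games with a common threshold (Theorem 2).
- In duopolies there is an exact formula for general static thresholds, and hence a trade-off between manipulability and the number of events (Theorem 3).

The deviator knows the payoffs and the rivals' tuning parameters, but never measures the rivals' actions. Its strategies cause no Zeno behavior, and the Appendix realizes them in a loop with sinusoidal probing.

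## 2 $N$-Player Game with One Deviating Player: General Formulation

Player $i$ chooses $\theta_i\in\mathbb R$ and receives

$$J_i(\theta)=\tfrac12\theta^\top H^i\theta+(h^i)^\top\theta+\text{const},\qquad H^i=(H^i)^\top,\quad H^i_{ii}<0 .$$

Let $H$ be the matrix whose $i$-th row is that of $H^i$. Player $N$ deviates. We write $x=\theta_N$, $J=J_N$ and $\gamma=-H^N_{NN}>0$. The $n=N-1$ *rivals* have actions $y=(\theta_1,\dots,\theta_n)^\top$, gains $K=\operatorname{diag}(K_j)>0$, and pseudo-gradient

$$G(x,y)=(\partial J_j/\partial\theta_j)_{j\le n}=Ay+bx+h .$$

**Assumption 1.** $H$ is invertible, $KA$ is Hurwitz, and $b_j\neq0$ for all $j$.

The first two conditions follow from the strict diagonal dominance assumed in [1]. The third says that the deviator affects every rival.

Put $B=\operatorname{diag}(b_j)$ and $y^\circ(\zeta)=-A^{-1}(B\zeta+h)$. This is the rivals' equilibrium when rival $j$ believes that $x=\zeta_j$. The map $y^\circ$ is an affine bijection of $\mathbb R^n$. Its inverse $\beta$ satisfies

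$$G_j(x,y)=b_jg_j,\qquad g_j:=x-\beta_j(y). \tag{1}$$

### 2.1 Continuous-Time Rivals

Suppose that $\dot y=KG$ and that $x,y$ are bounded. Then the time average of $G$ tends to zero. Every limit point of the time averages of $(x,y)$ therefore lies on the line $\{(s,y^\circ(s\mathbf 1)):s\in\mathbb R\}$. Along this line define

$$L(s)=J(s,y^\circ(s\mathbf 1)),\qquad \delta(s)=\gamma^{-1}\,\partial_xJ(s,y^\circ(s\mathbf 1)).$$

Thus $L(s)$ is the payoff of committing to $s$, and $s+\delta(s)$ is the deviator's best reply once the rivals have settled. Since $J$ is quadratic,

$$J(s+g,\,y^\circ(s\mathbf 1))=L(s)+\gamma\big(\delta(s)g-\tfrac12g^2\big). \tag{2}$$

The affine function $\delta$ vanishes only at the Nash action $s^*$, so $\delta(s)=-\mu(s-s^*)$ with $\mu\ne0$. Let $J^*=L(s^*)$ be the Nash payoff and $V_S=\sup L$ the Stackelberg value.

**Assumption 2.** $L$ has a unique maximizer $s_S$, and $s_S\ne s^*$.

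This assumption is used only for Theorems 2 and 3. It gives $L''<0$ and $\delta_S:=\delta(s_S)\ne0$. Define

$$F(\sigma)=\sup_s\Big\{L(s)+\frac\gamma2\sigma^2\delta(s)^2\Big\},\qquad \sigma_c^2=\frac{-L''}{\gamma\mu^2}.$$

Maximizing the quadratic gives

$$F(\sigma)=J^*+\frac{V_S-J^*}{1-\sigma^2/\sigma_c^2}\quad(\sigma<\sigma_c),\qquad F(\sigma)=+\infty\quad(\sigma\ge\sigma_c). \tag{3}$$

### 2.2 Event-Triggered Rivals

Let $\phi_j:[0,\infty)\to[0,\infty)$ be continuous, with $0<\phi_j(\ell)\le\ell$ for $\ell>0$.

**Definition 1 (Static-Triggering Condition).** Rival $j$ applies $\dot y_j=K_jq_j$, where $q_j(t)=G_j(t^j_i)$ on $[t^j_i,t^j_{i+1})$, $t^j_0=0$, and

$$t^j_{i+1}=\inf\{t>t^j_i:\ |q_j(t^j_i)-G_j(t)|>\phi_j(|G_j(t)|)\}.$$

Here $G_j(t)=G_j(x(t),y(t))$, and $x$ is piecewise continuous and right-continuous.

The *relative thresholds* $\phi_j(\ell)=\sigma_j\ell$, with $\sigma_j\in(0,1)$, give the average loop of [1, Definition 2]. We write $\underline\sigma=\min_j\sigma_j$ and $\bar\sigma=\max_j\sigma_j$.

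Set $\hat q_j=q_j/b_j$ and $\varphi_j(\ell)=\phi_j(|b_j|\ell)/|b_j|$. The trigger enforces

$$|\hat q_j-g_j|\le\varphi_j(|g_j|). \tag{4}$$

A *play* is a solution on $[0,\infty)$ with $x$ and $y$ bounded. The *value of deviating* from a given $y(0)$ is

$$V=\sup_{\text{plays}}\ \limsup_{t\to\infty}\frac1t\int_0^tJ(x,y)\,dt'.$$

Events may accumulate when some $G_j$ passes continuously through zero. Our upper bounds use only $\dot y=Kq$ and (4) almost everywhere, and our lower bounds use Zeno-free plays. The results therefore hold whether or not solutions are continued past such instants subject to (4).

## 3 Pulse Trains against Distributed Event-Triggered Tuning

**Definition 2 (Pulse Train).** A pulse train consists of an even number $M$ of pairs $(z_m,x_m)$ and of positive fractions $\alpha_m,p_m$ with total sum one. Played with period $P$, it runs cyclically through $m=1,\dots,M$. It holds the *flash* level $z_m$ for time $\alpha_mP$, and then the *rest* level $x_m$ for time $p_mP$. Its mean is $\bar x=\sum_m(\alpha_mz_m+p_mx_m)$.

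The train is *regular* on a closed ball $\Omega$ if, for all $j$, $m$ and $y\in\Omega$:

- **(R1)** $z_m-\beta_j(y)$ and $x_m-\beta_j(y)$ are both positive for odd $m$ and both negative for even $m$;
- **(R2)** $|z_m-x_m|\ne\varphi_j(|x_m-\beta_j(y)|)$.

Both conditions are open in $y$. Put $\chi_{jm}=1$ if the left side in (R2) is the smaller one, and $\chi_{jm}=0$ otherwise. By connectedness, this does not depend on $y\in\Omega$. The *phantom* of the train is the vector $\zeta$ with

$$\zeta_j=\bar x+\sum_mp_m\,\chi_{jm}\,(z_m-x_m). \tag{5}$$

Condition (R1) will force every rival to sample each flash. When $\chi_{jm}=1$, rival $j$ will miss the following move to the rest level.

## 4 Closed-Loop System under a Fast Pulse Train

### 4.1 Average Closed-Loop System

To a regular train we associate the system

$$\dot y_{\rm av}=K(Ay_{\rm av}+B\zeta+h),\qquad y_{\rm av}(0)=y(0), \tag{6}$$

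whose equilibrium $y^\circ(\zeta)$ is exponentially stable.

**Lemma 1.** *Let Assumption 1 hold. Let a train be regular on $\Omega$, and let $\Omega'$ be a smaller concentric ball. There are $P_0,C>0$, independent of the fractions, with the following property. If $P\le P_0$ and $y_{\rm av}$ stays in $\Omega'$, then the solution exists for all $t\ge0$, events occur only at the starts of flashes and rests, and $\|y(t)-y_{\rm av}(t)\|\le CP$ for all $t\geq0$.*

*Proof:* We construct a candidate solution and check that it obeys the trigger.

*A. Event Times*

Prescribe an event for rival $j$ at the start of every flash, and at the start of rest $m$ exactly when $\chi_{jm}=0$. Let $\hat t_j(t)$ be the latest prescribed event, so that $0\le t-\hat t_j(t)\le P$. Put

$$\xi_j(t)=x(\hat t_j(t)),\qquad \hat q_j(t)=\xi_j(t)-\beta_j\big(y(\hat t_j(t))\big),\qquad \dot y=KB\hat q .$$

As long as $y$ stays in $\Omega$, its speed is bounded. Hence

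$$\hat q_j(t)=\xi_j(t)-\beta_j(y(t))+O(P),\qquad \hat q_j(t)-g_j(t)=\xi_j(t)-x(t)+O(P). \tag{7}$$

By compactness, (R1), (R2) and $\varphi_j(|g_j|)>0$ hold with uniform margins. For small $P$ we therefore have the following.

- At the start of a flash, the old held value and the new $g_j$ have opposite signs, by (R1). The error exceeds $|g_j|\ge\varphi_j(|g_j|)$, and the trigger fires.
- At the start of a rest with $\chi_{jm}=0$, the error is $|z_m-x_m|+O(P)>\varphi_j(|g_j|)$, and the trigger fires.
- Throughout a rest with $\chi_{jm}=1$, the error is $|z_m-x_m|+O(P)<\varphi_j(|g_j|)$, and it does not fire.
- At all other times the error is $O(P)<\varphi_j(|g_j|)$, and it does not fire.

So the candidate is the solution until $y$ leaves $\Omega$.

*B. Averaging*

By (7), $\dot y=K(Ay+B\xi+h)+O(P)$. The signal $\xi$ is $P$-periodic and has mean $\zeta$, by (5). Hence $\Psi(t)=KB\int_0^t(\xi-\zeta)\,dt'$ is $O(P)$.

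As in classical averaging [14], set $D=y-y_{\rm av}-\Psi$. Then $\dot D=KAD+O(P)$ and $D(0)=0$. Since $KA$ is Hurwitz, $\|y-y_{\rm av}\|\le CP$, with $C$ independent of the time elapsed. For small $P$, the solution thus never reaches the boundary of $\Omega$. $\square$

### 4.2 Payoff of a Two-Pulse Train

Let $\varphi=\min_j\varphi_j$.

**Lemma 2.** *Under Assumption 1, for every $y(0)$, $s\in\mathbb R$ and $\ell\ge0$,*

$$V\ge L(s)+\gamma\big(|\delta(s)|\,\varphi(\ell)-\tfrac12\ell^2\big). \tag{8}$$

*Proof:* By continuity we may assume $\ell>0$. Fix $0\le d<\varphi(\ell)$, so that $d<\ell$. Fix $\alpha\in(0,1)$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma\delta(s)=|\delta(s)|$. Use the two pulses $(z_+,x_+)$ and $(z_-,x_-)$, where

$$x_\pm=s\pm\ell,\qquad z_\pm=x_\pm-\varsigma d,\qquad \pi_\pm=\tfrac12\big(1\pm\varsigma d/\ell\big). \tag{9}$$

The flash fractions are $\alpha\pi_\pm$ and the rest fractions are $(1-\alpha)\pi_\pm$.

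At $y^\circ(s\mathbf 1)$ every $\beta_j$ equals $s$. So the train is regular on a ball around this point, and all $\chi_{jm}=1$. Every entry of its phantom equals $\pi_+z_++\pi_-z_-=s$. By Lemma 1, there is a neighborhood $\mathcal N$ of $y^\circ(s\mathbf 1)$ such that, for small $P$, solutions starting in $\mathcal N$ eventually stay within $O(P)$ of that point.

To enter $\mathcal N$ from $y(0)$, first play the pulses $(s+X,s+X)$ and $(s-X,s-X)$ with equal fractions. This train has phantom $s\mathbf 1$, and it is regular on any given ball when $X$ is large. By Lemma 1, for a small period, $y$ lies in $\mathcal N$ after some whole number of periods.

At that time, switch to (9). All $\hat q_j$ are negative and the flash $z_+$ makes all $g_j$ positive. Every rival therefore fires, and Lemma 1 applies afresh.

Since $(\pi_+-\pi_-)\ell=\varsigma d$, identity (2) shows that the long-run average payoff is

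$$L(s)+\gamma\big(|\delta(s)|d-\tfrac12\ell^2\big)+O(\alpha)+O(P).$$

Let $P\to0$, then $\alpha\to0$, then $d\uparrow\varphi(\ell)$. $\square$

## 5 Manipulability Analysis

The first theorem shows that the line of Section 2.1 becomes the whole space.

**Theorem 1.** *Let Assumption 1 hold, with relative thresholds $\sigma_j\in(0,1)$. For every $(x^\dagger,y^\dagger)\in\mathbb R\times\mathbb R^n$ there are a train with mean $x^\dagger$ and at most $4n$ pulses, a ball $\mathcal N$ centered at $y^\dagger$, and constants $P_0,C,\tau>0$ with the following property. For $P\le P_0$ and $y(0)\in\mathcal N$, the play is Zeno-free and*

$$\|y(t)-y^\dagger\|\le Ce^{-t/\tau}\|y(0)-y^\dagger\|+CP,\qquad t\ge0. \tag{10}$$

*If the $\sigma_j$ are pairwise distinct, the radius of $\mathcal N$ can be prescribed arbitrarily.*

*Proof:* We first assign the phantoms and then estimate the basin.

*A. Assignment of the Phantoms*

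Let $\zeta=\beta(y^\dagger)$. For large $X$, put $r_j=\sigma_j(X-\zeta_j)>0$. When $y=y^\dagger$, this is the largest move to the rest level $X$ that rival $j$ overlooks. For large $X$, we have $r_i=r_j$ only if $\sigma_i=\sigma_j$ and $\zeta_i=\zeta_j$.

Let $r^1<\dots<r^R$ be the distinct values of the $r_j$. Let $\zeta^k$ be the common value of $\zeta_j$ among the rivals with $r_j=r^k$. Set

$$r^0=0,\qquad\zeta^0=x^\dagger,\qquad d_k=\tfrac12(r^{k-1}+r^k),\qquad X'=2x^\dagger-X .$$

For $k=1,\dots,R$, play the four pulses

$$(X+d_k,\,X),\quad(X',X'),\quad(X-d_k,\,X),\quad(X',X').$$

All fractions equal $1/(8R)$, except those of the first and third rests, which are

$$p_k^\pm=\frac1{8R}\pm\frac{\zeta^k-\zeta^{k-1}}{2d_k}.$$

These are positive for large $X$, because $d_k\ge r^1/2$ grows linearly in $X$. The fractions sum to one, and the mean is $(X+X')/2=x^\dagger$.

Since $X-d_k\ge(1-\bar\sigma)X-O(1)$, condition (R1) holds at $y^\dagger$. Condition (R2) holds there because $d_k\ne r_j$ for all $j,k$. A rival with $r_j=r^l$ overlooks a move of size $d_k$ exactly when $k\le l$. By (5), its phantom is

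$$x^\dagger+\sum_{k\le l}d_k(p_k^+-p_k^-)=x^\dagger+\sum_{k\le l}(\zeta^k-\zeta^{k-1})=\zeta_j .$$

The equilibrium of (6) is therefore $y^\dagger$.

*B. Basin of Attraction*

The train is regular on some ball $\Omega$ centered at $y^\dagger$. Choose $C_0,\tau$ with $\|e^{KAt}\|\le C_0e^{-t/\tau}$. Let $\mathcal N$ have $1/(2C_0)$ times the radius of $\Omega$. Lemma 1 then gives (10) and excludes Zeno behavior.

If the thresholds are distinct, all inequalities in (R1) and (R2) hold at $y^\dagger$ with margins of order $X$. Moving $y$ within a fixed ball changes them by $O(1)$. Hence $\Omega$ can be any prescribed ball, provided $X$ is large. $\square$

**Remark 1.** The semi-global statement needs some hypothesis, since two interchangeable rivals with equal gains, thresholds and initial actions stay equal along every Zeno-free play. With distinct $\sigma_j$, Theorem 1 also holds for the offset thresholds $\sigma_j|G_j|+\varepsilon_j$ of the type used in [6]. An offset changes the comparisons in part A of the proof of Lemma 1 by $O(1)$, while their margins are of order $X$.

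Oscillating is costly to the deviator, because $J$ is concave in $x$. The next theorem weighs this cost against the gain.

Call the game *aggregative* if, for some linear form $Y=\sum_kc_ky_k$, the payoff $J$ depends on $y$ only through $Y$ and

$$G_j=b_j(x+Y-\rho_jy_j)+h_j ,$$

where $\rho_j\neq0$ and the ratios $c_j/\rho_j$ are nonzero and share one sign. For such a game put

$$\Pi=\sum_jc_j/\rho_j,\qquad \kappa=(1-\Pi)\mu,\qquad \lambda_j=K_jb_j\rho_j .$$

Every duopoly is aggregative: take any $c_1\notin\{0,A/b\}$ and $\rho_1=c_1-A/b$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with relative thresholds $\sigma_j\in(0,1)$. For every $y(0)$:*

*(i) $V\ge F(\underline\sigma)>V_S$.*

*(ii) Suppose that the game is aggregative and that either (a) $\lambda_1=\dots=\lambda_n$, or (b) $1-2\kappa+\bar\sigma^2\kappa^2\le0$. Then $V\le F(\bar\sigma)$.*

*In particular, under the hypotheses of (ii), a common threshold $\sigma$ gives $V=F(\sigma)$, with $F$ as in (3). Condition (a) holds in every duopoly.*

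*Proof:*

*A. Lower Bound*

Apply Lemma 2 with $\varphi(\ell)=\underline\sigma\ell$ and $\ell=\underline\sigma|\delta(s)|$. This gives $V\ge L(s)+\frac\gamma2\underline\sigma^2\delta(s)^2$ for every $s$. The choice $s=s_S$ shows that $F(\underline\sigma)>V_S$.

*B. Upper Bound*

We construct a storage function in the sense of Willems [15]. Put

$$\nu_j=\frac{c_j}{\rho_j\Pi}>0,\qquad v_j=\rho_jy_j-\frac{h_j}{b_j},\qquad \bar v=\sum_j\nu_jv_j .$$

Then $\sum_j\nu_j=1$ and $\dot v_j=\lambda_j\hat q_j$. Also $\beta_j(y)=v_j-Y$, and $Y=\Pi\bar v+\text{const}$. Hence

$$s:=\sum_j\nu_j\beta_j(y)=(1-\Pi)\bar v+\text{const}.$$

Since $\beta$ is onto, $s$ is not constant, so $\Pi\ne1$ and $s$ determines $Y$. In particular, $y$ and $y^\circ(s\mathbf 1)$ have the same aggregate $Y$. With $g=x-s$, identity (2) gives

$$J(x,y)=L(s)+\gamma\big(\delta g-\tfrac12g^2\big),\qquad \delta=\delta(s)=\delta_0-\kappa\bar v, \tag{11}$$

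for a constant $\delta_0$.

Let $w_j=v_j-\bar v=\beta_j(y)-s$ and $W=\sum_j\nu_jw_j^2$. Then $g_j=g-w_j$ and $\sum_j\nu_jw_j=0$. Define the multipliers $\psi_j=\delta-\eta w_j$, where $\eta=1$ in case (a) and $\eta=\kappa$ in case (b). Then

$$\sum_j\nu_j\psi_j\hat q_j=\begin{cases}\lambda_1^{-1}\big[(\delta_0-\kappa\bar v)\dot{\bar v}-\tfrac12\dot W\big]&\text{in case (a)},\\[4pt] \sum_j\nu_j\lambda_j^{-1}(\delta_0-\kappa v_j)\dot v_j&\text{in case (b)}.\end{cases}$$

In both cases this is the time derivative $\dot S$ of a quadratic function $S(y)$.

By (4) and Young's inequality,

$$\psi_jg_j\le\psi_j\hat q_j+\bar\sigma|\psi_j||g_j|\le\psi_j\hat q_j+\tfrac12g_j^2+\tfrac12\bar\sigma^2\psi_j^2 .$$

Multiplying by $\nu_j$ and summing gives

$$\delta g+\eta W\le\dot S+\tfrac12(g^2+W)+\tfrac12\bar\sigma^2(\delta^2+\eta^2W).$$

Substituting into (11), we obtain

$$J(x,y)\le L(s)+\frac\gamma2\bar\sigma^2\delta(s)^2+\frac\gamma2\big(1-2\eta+\bar\sigma^2\eta^2\big)W+\gamma\dot S .$$

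The coefficient of $W$ is nonpositive in both cases, so $J\le F(\bar\sigma)+\gamma\dot S$ almost everywhere. Since $S$ is bounded along a play, time averaging proves (ii). $\square$

Part B also applies to continuous-time rivals, with $\bar\sigma=0$, and then gives $V=V_S$. In these games the whole excess $F(\sigma)-V_S$ is therefore caused by the trigger.

One may hope to remove the excess by reshaping the threshold. In duopolies the price of doing so can be computed.

**Theorem 3.** *Let $N=2$, let Assumptions 1 and 2 hold, and let the rival use any threshold allowed in Section 2.2. Then*

$$V=\sup_{s\in\mathbb R,\ \ell\ge0}\Big\{L(s)+\gamma\big(|\delta(s)|\varphi(\ell)-\tfrac12\ell^2\big)\Big\}. \tag{12}$$

*Moreover:*

*(i) Suppose that $V=V_S+\Delta<\infty$. Along any solution on which $|g_1|$ falls continuously from $2\epsilon$ to $\epsilon$, the rival has at least*

$$\frac{|\delta_S|\,\epsilon}{4\epsilon^2+2\Delta/\gamma}-1 \tag{13}$$

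*events during the fall.*

*(ii) If $\varphi(\ell)=\min\{\sigma\ell,c\ell^2\}$, with $0<\sigma<\min\{1,\sigma_c\}$ and $c>0$ small enough, then $V=V_S$.*

*Proof:*

*A. Value*

Lemma 2 gives the lower bound in (12). For the upper bound, put $s=\beta(y)$ and $g=x-s$. Then $\dot s=-AK\hat q$, so $\delta(s)\hat q=\dot S$ for a quadratic function $S(s)$. By (4),

$$\delta(s)g\le\dot S+|\delta(s)|\varphi(|g|).$$

Insert this into (2) and average over time.

For (ii), consider the expression in braces in (12). If $|\delta(s)|\le1/(2c)$, it is at most $L(s)\le V_S$. For all $s$ it is at most $L(s)+\frac\gamma2\sigma^2\delta(s)^2$, which tends to $-\infty$ as $|\delta(s)|\to\infty$ because $\sigma<\sigma_c$. For small $c$, it is thus at most $V_S$ in the remaining case too. The choice $s=s_S$, $\ell=0$ attains $V_S$.

*B. Number of Events*

Taking $s=s_S$ in (12) gives

$$\varphi(\ell)\le\frac{\ell^2+2\Delta/\gamma}{2|\delta_S|}\qquad\text{for all }\ell\ge0 .$$

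Pass to a subinterval on which $|g_1|$ goes from $2\epsilon$ to $\epsilon$ and stays between these values. By (4), $g_1$ varies there by at most $(4\epsilon^2+2\Delta/\gamma)/|\delta_S|$ while $q_1$ is constant. With $E$ events there are at most $E+1$ intervals on which $q_1$ is constant. This yields (13). $\square$

A relative trigger spends at most $1+\ln2/\ln(1+\sigma)$ events on each monotone halving of the gradient. By (13), a static trigger with $\Delta=0$ spends at least $|\delta_S|/(4\epsilon)-1$ events on the halving that ends at $\epsilon$, even when nobody deviates. Immunity thus raises the cost of a monotone descent to accuracy $\epsilon$ from order $\ln(1/\epsilon)$ to at least order $1/\epsilon$.

**Remark 2.** The manipulation works because the trigger forgets past errors. Suppose instead that each rival integrates $\dot{\hat y}_j=K_jG_j$ internally and resets $y_j$ to $\hat y_j$ whenever they differ by a fixed amount. Then $\hat y$ is bounded along every play, and the argument of Section 2.1 confines the mean outcome to the line again.

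## 6 Oligopoly Results

This section evaluates the formulas above; it contains no simulations. In both examples,

$$J=\tfrac\gamma2\big[(r-m)^2-(x-r)^2\big],$$

where $r=r(y)$ is the deviator's best reply and $m$ is a constant. Along the line of Section 2.1, $r$ has slope $1-\mu$. With $\vartheta=(1-\mu)/\mu$, formula (3) becomes

$$\sigma_c^2=1-\vartheta^2,\qquad F(\sigma)=J^*\,\frac{1-\sigma^2}{1-\vartheta^2-\sigma^2}\quad(\sigma<\sigma_c).$$

**The four-firm price game of [1].** With $u_i=1/R_i$ and $u=\sum_iu_i$, the profits are

$$J_i=\frac{u_i}{u}(\theta_i-m_i)\Big(S_d+\sum_ku_k(\theta_k-\theta_i)\Big).$$

The data are $(R_i)=(0.15,0.3,0.6,1)$, $(m_i)=(30,30,25,20)$ and $S_d=100$. Keep the numbering of [1] and let firm 1 deviate.

The game is aggregative, with $c_j=u_j/u_1$ and $\rho_j=(2u-u_j)/u_1$. We find

$$\Pi=\tfrac{10}{66}+\tfrac5{71}+\tfrac3{73},\qquad 1-\mu=\frac{5\Pi}{9(1-\Pi)},\qquad \vartheta^2\approx0.06117,\qquad \kappa\approx0.5908 .$$

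Condition (b) holds for $\bar\sigma\le0.72$, whatever the gains.

| Situation | Profit of firm 1 |
|---|---|
| Nash equilibrium | 524.0 |
| Value against continuous-time rivals | 558.2 |
| Value against the thresholds $0.55,\,0.75,\,0.45$ of [1] | at least 567.5 |
| Value against a common threshold $0.7$ | 595.4 |

In the last case, the limiting strategy (9) charges 46.8 for 85% of the time and 56.7 for the rest. Each price is preceded by a flash about 3.5 higher. The mean price is 48.3, but the rivals respond as if it were 51.7. The thresholds of [1] are distinct, so the semi-global form of Theorem 1 applies to them.

**Cournot competition.** Let $J_i=\theta_i(1-\sum_k\theta_k)$. Assumption 1 holds for all gains, because $H$ and $A$ are negative definite and $b_j=-1$. Here

$$c_j=1,\qquad\rho_j=-1,\qquad\vartheta=\frac{N-1}{N+1},\qquad\kappa=\frac{N+1}2 .$$

Condition (b) reduces exactly to $\bar\sigma\le\sigma_c=2\sqrt N/(N+1)$. For every $N$, all gains and every common threshold $\sigma\in(0,1)$, Theorem 2 therefore gives

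$$V=\frac{1-\sigma^2}{4N-(N+1)^2\sigma^2}\quad(\sigma<\sigma_c),\qquad V=+\infty\quad(\sigma\ge\sigma_c).$$

Large markets are fragile. Already at $\sigma=\sqrt{2/(N+1)}$, the optimal phantom is $s=1$, which drives every rival's output to zero. Beyond that threshold the formula involves negative quantities and describes only the unconstrained quadratic model.

## 7 Conclusions

A triggering threshold governs the incentives of the players as well as stability. Under Assumption 1, any positive relative thresholds let one player assign a separate phantom action to each rival. Under Assumption 2, that player also earns more than the Stackelberg value. We found its exact value for duopolies with general static thresholds, and for the aggregative games of Theorem 2 with a common relative threshold.

For unequal thresholds we obtained only bounds, and outside the hypotheses of Theorem 2(ii) only a lower bound. The strategies use fast steps, which raise the rivals' event rate, and Theorem 1 may need large amplitudes. Limits on the deviator's speed or range, and games with several deviators, remain open.

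## Appendix: Realization with Sinusoidal Probing

The non-averaged trigger of [1, Definition 1] acts on the raw product $(2/a_j)\sin(\omega_jt)J_j$, which vanishes twice in each probing period. As noted in [6], a purely relative rule accumulates events at such zeros. We make no claim about that loop. The strategies above do work in the following payoff-based implementation, which is Zeno-free by construction.

Let the $\omega_j$ be distinct positive multiples of $2\pi/T$. On the window $[iT,(i+1)T)$, rival $j$ plays $y_j[i]+a_j\sin(\omega_jt)$ and the deviator plays $x[i]$. Then

$$\frac1T\int_{iT}^{(i+1)T}\frac2{a_j}\sin(\omega_jt)\,J_j(\theta(t))\,dt=G_j(x[i],y[i]).$$

To see this, expand $J_j$ in the probing signals. The constant term contributes zero, and the linear term contributes $G_j$ by orthogonality. The quadratic term contributes the integral of an odd $T$-periodic function, which is zero.

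At the end of each window, rival $j$ applies the test of Definition 1 to this estimate and sets $y_j[i+1]=y_j[i]+TK_jq_j[i]$.

Suppose that the steps of a train lie on the window grid. This requires the deviator to know the grid, but not the individual frequencies. By Lemma 1, the average loop has events only at those steps. The two loops therefore coincide at all grid times.

Rounding a train to the grid changes its fractions and its phantom by $O(T/P)$ and does not affect regularity. Hence, for small $T/P$, estimate (10) and the payoffs constructed in Lemma 2 carry over with an additional error $O(T/P)$. The probing shifts the deviator's average payoff by the constant $\frac14\sum_{j\le n}a_j^2H^N_{jj}$, which is the same for all its strategies. The upper bounds of Section 5 are claimed only for the average loop.
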